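\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{fact}{Fact}
\newcommand{\qedsymbol}{\hfill \rule{0.7em}{0.7em}}
\def\MinSeed{\mbox{\sf MinSeed-PFC}}
\def\K{\mathcal{K}}

\begin{document}

\title{Seed Minimization with Probabilistic Full Coverage Guarantee\\ in Networks with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A recall notice or a security patch spreading in a network has done its job only when it reaches every intended recipient.
Zhang et al.\ asked for the smallest seed set that activates at least $\eta$ of $m$ target nodes with probability $P$.
They treated the full coverage case $\eta=m$ only on one-way bipartite graphs, where targets are activated independently.
We ask whether this independence is needed, and show that it is not.
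In the triggering model, with an arbitrary directed network among the targets, the logarithm of the full coverage probability is a weighted coverage function of the seed set, up to an additive constant.
For fixed $P$ this yields a $(2+o(1))\ln m$-approximation with no additive error, no concentration assumption and no loss in $P$.
The constant $2$ is optimal for this model unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
When all $n$ nodes are targets the ratio improves to $(1+o(1))\ln n$.
For the independent cascade model with an arbitrary target set, we characterize the graphs on which the logarithm is always submodular by one forbidden configuration.
If we allow that configuration, or allow a single target to be missed, then the Exponential Time Hypothesis rules out every polylogarithmic ratio.
\end{abstract}

\section{Introduction}

Many campaigns on a social network aim to reach a large audience, and it matters little who is left out.
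Other campaigns must reach everybody on a list.
Consider a hospital that passes a warning to its staff through their personal contacts, or an operator who pushes an update to a few devices and lets the devices forward it.
Every transmission may fail, and informing a recipient directly is costly.
The organizer wants a small set of initial recipients from which, with a prescribed probability, nobody is missed.

This is a case of {\em seed minimization with probabilistic coverage guarantee (SM-PCG)}, introduced by Zhang, Chen, Sun, Wang and Zhang~\cite{zhang}.
Given a set $U$ of $m$ targets, SM-PCG asks for a smallest seed set that activates at least $\eta$ targets with probability at least $P$.
They show that this probability is not submodular in the seed set.
Their general approximation bound has an additive error governed by the concentration of the cascade size, and it has $m-\eta$ in its denominators, so it says nothing when $\eta=m$.
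For that case their appendix gives a separate algorithm on one-way bipartite graphs.
There the probability $f(S)$ that $S$ activates all targets is a product over the targets, and they check factor by factor that $\ln f$ is submodular.

Once targets influence each other, $f$ is no longer a product, and correlation can destroy the property.
Suppose that a seed activates a node $z$ with probability $1/2$, and that $z$ surely activates two targets $x$ and $y$.
If $z$ is not a target, then seeding only one of $x,y$ achieves nothing, while seeding both doubles $f$.
We therefore ask: {\em on which networks is $\ln f$ submodular, and how well can a probabilistic guarantee of full coverage be approximated on them?}

We first show that correlations created by the targets themselves never do any harm.
For every directed network among the targets and every triggering model, including the independent cascade (IC) and linear threshold (LT) models, there are weights $\mu(X)\ge 0$ such that
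\[
f(S)=\exp\Big(-\sum_{X:\,X\cap S=\emptyset}\mu(X)\Big).
\]
The formula holds for all supersets $S$ of any given set with positive $f$.
So $f(S)$ is the probability that $S$ hits every member of a Poisson family of sets, and $\ln f$ is submodular.

Next we turn this into an algorithm.
The function $f$ may be zero or exponentially small during most of a greedy run, so direct simulation cannot guide the choices.
We run the greedy algorithm on a smoothed version of $f$, which we estimate by cluster popping.
For fixed $P$ the ratio is $(2+o(1))\ln m$, and it is $(1+o(1))\ln n$ when all $n$ nodes are targets.
We prove that in the triggering model the first ratio is tight, including the constant, and the second is tight up to a constant factor.

Finally we return to the IC model with an arbitrary target set.
The example above, which we call a {\em fork}, turns out to be the only obstruction to submodularity.
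Allowing forks makes the problem almost polynomially hard to approximate.
So does lowering the threshold from $m$ to $m-1$, even without forks.

To summarize, we give (a) a coverage representation of the logarithm of the full coverage probability; (b) to our knowledge, the first logarithmic approximation for SM-PCG on networks with cycles that meets both thresholds $\eta$ and $P$ exactly, together with lower bounds; and (c) a characterization of the IC networks to which the method applies, with hardness results on both sides of it.

\subsection{Related Work}

Kempe et al.~\cite{kkt} introduced the triggering model and showed that its expected coverage is submodular.
Mossel and Roch~\cite{mr} extended this to submodular threshold models, and Chen~\cite{adk} recently extended it to differences of higher order.
Goyal et al.~\cite{goyal} used submodularity for seed minimization.
All these results concern expectations.
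For probabilistic guarantees, Feng et al.~\cite{feng} give faster algorithms that allow node costs.
As in~\cite{zhang}, their guarantees are derived from the expected coverage problem.
Wu and K\"u\c{c}\"ukyavuz~\cite{wk} give exact integer programming methods for bipartite graphs.
The closest result to ours is the two-stage algorithm in the appendix of~\cite{zhang}.
It is restricted to one-way bipartite graphs, and for fixed $P$ its ratio is about $3\ln m+\ln\ln(1/p_{\min})$, where $p_{\min}$ is the smallest edge probability.

In the IC model with $U=V$, the value $f(S)$ is the root-to-all reliability of a network whose roots are $S$.
Source location problems~\cite{bbf,kn} also choose roots, but under deterministic connectivity requirements.
For a fixed root, Gorodezky and Pak~\cite{gp} introduced the cluster popping sampler.
Guo and Jerrum~\cite{gj} observed that its bad events form an extremal instance of the local lemma, and obtained an FPRAS for undirected graphs.
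Chen and Liu~\cite{cl} recently obtained an FPRAS for all directed graphs.

Our proof of the coverage representation combines the observation of Guo and Jerrum with the ratio induction used for the independence polynomial by Shearer~\cite{shearer} and by Scott and Sokal~\cite{ss}.
Harvey and Vondr\'ak~\cite{hv} use the log-submodularity of that polynomial as a function of the set of bad events.
In the LT model with $U=V$, $f(S)$ is a principal minor of a Laplacian, and our representation is the classical loop expansion of its logarithm~\cite{lejan}.
We are not aware of an earlier statement for the seed sets of IC or triggering models, or of an application to seed selection.

Section~\ref{sec:model} defines the problem and proves the logarithmic lower bounds, and Section~\ref{sec:tools} collects our tools.
Section~\ref{sec:prob} proves the coverage representation and shows how to estimate the smoothed probability.
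Section~\ref{sec:algo} analyzes the algorithm.
Section~\ref{sec:ic} treats the IC model with arbitrary target sets, and Section~\ref{sec:future} lists open problems.

\section{Model and Problem}\label{sec:model}

Let $V$ be a set of $n$ nodes, and let $U\subseteq V$ be a set of $m\ge 1$ {\em targets}.
We call the nodes of $V\setminus U$ {\em outside nodes}.
We use the triggering model~\cite{kkt} in the following form.
Each target $v$ independently draws a {\em triggering set} $T_v\subseteq V\setminus\{v\}$ from its own distribution.
The nodes of a seed set $S\subseteq V$ are active, and a target becomes active as soon as its triggering set contains an active node.
An outside node is active only if it is a seed.

In the IC model, $T_v$ contains each in-neighbor $u$ independently with probability $p_{u,v}$.
In the LT model, it contains at most one in-neighbor.
Our setting thus includes both models on every directed graph whose outside nodes have no incoming edges.
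This covers all graphs with $U=V$ and all one-way bipartite graphs.
Outside nodes with incoming edges are the subject of Section~\ref{sec:ic}.
Our algorithm only needs to sample the sets $T_v$, while our lower bounds hold even if their distributions are listed explicitly.

Let $f(S)$ be the probability that $S$ activates all of $U$.
The function $f$ is monotone, with $f(\emptyset)=0$ and $f(U)=1$.
We write $S+v$ for $S\cup\{v\}$.
For an outside node $u$, let $N(u)=\{v\in U:\Pr(u\in T_v)>0\}$.
Let $\Delta$ be the maximum of $1$ and all $|N(u)|$.
Then $\Delta\le m$, and $\Delta=1$ if $U=V$.

\begin{definition}[Seed minimization with probabilistic full coverage]
An instance of {\em SM-PFC} consists of $V$, $U$, the triggering distributions and a rational $P\in(0,1)$.
The task is to find a smallest set $S^*\subseteq V$ with $f(S^*)\ge P$.
We write $\lambda=\ln(1/P)$.
\end{definition}

The Set Cover reduction in~\cite{zhang} has $\eta=m$, so it gives a lower bound of $(1-\varepsilon)\ln m$ already for the IC model.
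For triggering models we can double it, and we can also do without outside nodes.

\begin{theorem}\label{thm:hard}
Fix a rational $P\in(0,1)$ and $\varepsilon\in(0,1)$.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates SM-PFC on large instances
\begin{enumerate}
\item[(a)] within $(2-\varepsilon)\ln m$, or
\item[(b)] within $\frac18\ln n$, even if $U=V$.
\end{enumerate}
\end{theorem}

\begin{proof}
For every $\varepsilon'>0$, it is NP-hard to approximate Set Cover within $(1-\varepsilon')\ln N$, where $N$ is the instance size~\cite{ds}.
Take an instance with $M\le N$ elements, $r\le N$ sets and optimum $k$.
We may assume that $M$ is large.

(a) Make each set an outside node, and create $m=\lceil\sqrt{2\lambda M}\,\rceil$ targets.
Choose a rational $q$ with $q^{m+1}\le P\le q^m$.
With probability $q$, a target picks a uniformly random element and takes the sets containing it as its triggering set.
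Otherwise its triggering set is empty.
If $S$ contains $t$ targets and its sets leave $u$ elements uncovered, then
\[
f(S)=\big(q(1-u/M)\big)^{m-t}.
\]
Every cover is feasible, so $|S^*|\le k$.
Conversely, let $S$ be feasible with $|S|\le m/2$.
Then $(1-u/M)^{m-t}\ge q^{t+1}$, and taking logarithms gives
\[
\frac{um}{2M}\le (t+1)\ln\frac1q\le\frac{(t+1)\lambda}{m}.
\]
Hence $u\le t+1$, and we obtain a cover with at most $|S|+1$ sets.

Now let $S$ be a $(2-\varepsilon)\ln m$-approximate solution.
If $|S|\le m/2$, we have a cover of size $(1-\varepsilon/2+o(1))k\ln M$.
Otherwise $k\ge m/(4\ln m)=M^{1/2-o(1)}$.
In that case the greedy algorithm for Set Cover uses at most $k\lceil\ln(M/k)\rceil+k\le(1/2+o(1))k\ln M$ sets.
The better of the two covers beats the threshold of~\cite{ds}.

(b) We use coalescing lineages, in the spirit of~\cite{bsw}, to build a bottleneck that no single node controls.
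Put $\theta=P/(4M)$, $W=\lceil r(r+1)/\theta\rceil$ and $\tau=\lceil W\ln(W^2/\theta)\rceil$.
Create one node for each set, and layers $L_0,\dots,L_\tau$ of $W$ nodes each.
All nodes are targets, with the following triggering sets.
\begin{itemize}
\item A node of $L_i$, $i\ge1$, picks one uniformly random parent in $L_{i-1}$.
\item A set node picks one uniformly random parent in $L_\tau$.
\item With probability $\beta=P+\theta$, a node of $L_0$ picks a uniformly random element and takes the sets containing it. Otherwise it picks one uniformly random node of $L_\tau$.
\end{itemize}
The {\em lineage} of a node is its chain of parents down to $L_0$.
Let $\mathcal E$ be the event that the lineages of all nodes of $L_\tau$ end at the same node $x\in L_0$.
Two lineages merge with probability $1/W$ in each layer, so $\mathcal E$ fails with probability at most $W^2(1-1/W)^\tau\le\theta$.
The choices made in $L_0$ are independent of $\mathcal E$ and $x$.

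On $\mathcal E$, the node $x$ activates $L_\tau$, then all set nodes, then $L_0$, and then everything.
So every cover $S$ has $f(S)\ge\beta-\theta=P$.
Now let $|S|\le r$, and suppose that the sets in $S$ are not a cover.
On $\mathcal E$, the node $x$ can become active in only two ways.
Either $T_x$ contains a seeded set, or a seed in the layers lies on the lineage of a set node or of the node of $L_\tau$ picked by $x$.
These are at most $r+1$ lineages, each starting from a uniformly random node of $L_\tau$.
By symmetry such a lineage visits a given layer node with probability $1/W$.
Therefore
\[
f(S)\le\beta\Big(1-\frac1M\Big)+\frac{r(r+1)}{W}+\theta\le P-\frac PM+3\theta<P .
\]
So every feasible set yields a cover that is no larger: if it has more than $r$ nodes, we take all sets.
Since $n=O(W^2\log W)\le N^7$ for large $N$, a ratio of $\frac18\ln n$ would give a ratio of $\frac78\ln N$ for Set Cover.
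\qedsymbol
\end{proof}

Our goal is therefore to reach the ratio $2\ln m$ on all networks.

\section{Useful Results and Tools}\label{sec:tools}

We first describe the ways in which full coverage can fail.
The following objects are the minimal clusters of~\cite{gp}, adapted to triggering sets and outside nodes.

A {\em trap} is a pair $b=(C,(t_v)_{v\in C})$ with $\emptyset\ne C\subseteq U$ and $t_v\subseteq V\setminus\{v\}$, subject to two conditions.
First, $t_v\cap U\subseteq C$ for all $v\in C$.
Second, the graph on $C$ with an edge $(u,v)$ whenever $u\in t_v$ is strongly connected.
A single node counts as strongly connected.
We write $C(b)=C$ and $X(b)=C\cup\bigcup_{v\in C}t_v$, so that $X(b)\cap U=C(b)$.
The trap {\em occurs} if $T_v=t_v$ for all $v\in C$, and $w(b)$ denotes the probability of this event.
A seed set $S$ {\em misses} $b$ if $S\cap X(b)=\emptyset$.

\begin{lemma}\label{lem:trap}
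Distinct occurring traps have disjoint sets $C(b)$.
A seed set activates all of $U$ if and only if it misses no occurring trap.
\end{lemma}

\begin{proof}
Consider the graph on $U$ with an edge $(u,v)$ whenever $u\in T_v$.
The occurring traps correspond to its strongly connected components that have no entering edge, so they are disjoint.
If $S$ misses one of them, then no node of that component can be the first to become active.
If $S$ misses none, then each such component contains a seed or a node triggered by a seed, and so it becomes entirely active.
Every target is reachable from one of these components.
\qedsymbol
\end{proof}

For $X\subseteq V$, let $\chi_X(S)$ be $1$ if $S\cap X=\emptyset$ and $0$ otherwise.

\begin{lemma}\label{lem:rec}
For all $S\subseteq V$ and $v\in U$,
\begin{equation}\label{eq:rec}
f(S+v)-f(S)=\sum_{b:\,v\in C(b)}w(b)\,\chi_{X(b)}(S)\,f(S\cup C(b)).
\end{equation}
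\end{lemma}

\begin{proof}
The left side is the probability that $S+v$ activates $U$ and $S$ does not.
On this event $S$ misses an occurring trap $b$ that $S+v$ does not miss, so $v\in C(b)$.
By Lemma~\ref{lem:trap} at most one occurring trap contains $v$.

Now fix a trap $b$ that contains $v$ and is missed by $S$, and condition on its occurrence.
Then $S$ fails, and $v$ activates all of $C(b)$.
So $S+v$ succeeds exactly when $S\cup C(b)$ does.
The latter event depends only on the sets $T_u$ with $u\notin C(b)$, and hence its conditional probability is $f(S\cup C(b))$.
\qedsymbol
\end{proof}

We use three results from the literature.
The second is needed only for exponentially small $P$, and the third only for hardness.

\begin{fact}[Guo, Jerrum and Liu {\cite[Theorems 8 and 13]{gjl}}]\label{fact:prs}
Let finitely many bad events be determined by independent variables, and suppose that any two bad events sharing a variable are disjoint.
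Let $q_\emptyset>0$ be the probability that none occurs, and let $q_b$ be the probability that $b$ is the only one that occurs.
Draw all variables, and as long as some bad events occur, redraw the variables of those events.
Then the final values have the product distribution conditioned on the absence of bad events, and the expected number of redrawn events is $\sum_b q_b/q_\emptyset$.
\end{fact}

\begin{fact}[Chen and Liu {\cite[Corollary C.12]{cl}}]\label{fact:fpras}
There is an FPRAS for the probability that a given root reaches all nodes of a directed multigraph whose edges are present independently with given rational probabilities.
\end{fact}

\begin{fact}[Manurangsi~\cite{man}]\label{fact:dks}
There is a constant $c>0$ for which the following holds under the Exponential Time Hypothesis (ETH).
Given a graph on $N$ vertices and an integer $k$, no polynomial-time algorithm distinguishes the case that the graph has a $k$-clique from the case that every $k$ vertices induce at most $N^{-1/(\log\log N)^c}\binom k2$ edges.
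\end{fact}

\section{Full Coverage Probability and Its Computation}\label{sec:prob}

The next theorem is our main structural result.

\begin{theorem}\label{thm:cover}
Let $f(S_0)>0$.
There are weights $\mu(X)\ge0$, indexed by the nonempty sets $X\subseteq V\setminus S_0$, such that for every $S\supseteq S_0$,
\begin{equation}\label{eq:cover}
-\ln f(S)=\sum_{X:\,X\cap S=\emptyset}\mu(X).
\end{equation}
In particular, $f(S)f(S')\ge f(S\cup S')f(S\cap S')$ for all $S,S'\subseteq V$.
\end{theorem}

Note that $\ln f(S)-\ln f(S_0)$ is the total weight of the sets hit by $S$.
It is thus a weighted coverage function, which is a stronger property than submodularity.

\begin{proof}
Let $\K(S_0)$ be the set of functions on $\{S:S_0\subseteq S\subseteq V\}$ that are nonnegative combinations of the functions $\chi_X$, $X\subseteq V$.
It contains the constant $1=\chi_\emptyset$.
It is closed under sums, and under products because $\chi_X\chi_Y=\chi_{X\cup Y}$.
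As a finitely generated cone, it is also closed under pointwise limits.
Finally, $\chi_X(S\cup A)=\chi_X(A)\chi_X(S)$ gives the following {\em shift rule}:
if $\phi\in\K(S_1)$ and $S_1\subseteq S_0\cup A$, then $S\mapsto\phi(S\cup A)$ belongs to $\K(S_0)$.

For $v\in U$, put $G_v(S)=f(S+v)/f(S)$.
We claim that $G_v$ and $\ln G_v$ belong to $\K(S_0)$ whenever $f(S_0)>0$.
We use induction on $|U\setminus S_0|$.
If $v\in S_0$, then $G_v=1$ and the claim holds; this includes the base case.

Let $v\notin S_0$.
Dividing~\eqref{eq:rec} by $f(S+v)$ gives $1/G_v(S)=1-\rho(S)$, where
\[
\rho(S)=\sum_{b:\,v\in C(b)}w(b)\,\chi_{X(b)}(S)\,\frac{f(S\cup C(b))}{f(S+v)} .
\]
Fix a trap in this sum, and write $C(b)=\{v,c_1,\dots,c_j\}$.
Then
\[
\frac{f(S\cup C(b))}{f(S+v)}=\prod_{i=1}^{j}G_{c_i}\big(S\cup\{v,c_1,\dots,c_{i-1}\}\big).
\]
By the induction hypothesis each $G_{c_i}$ lies in $\K(S_0+v)$.
By the shift rule each factor lies in $\K(S_0)$, and therefore $\rho\in\K(S_0)$.
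Since $f(S)\ge f(S_0)>0$, we have $0\le\rho(S)<1$.
The series
\[
G_v=\sum_{j\ge0}\rho^j\qquad\text{and}\qquad \ln G_v=\sum_{j\ge1}\frac{\rho^j}{j}
\]
thus converge pointwise, which proves the claim.

Now list the targets as $v_1,\dots,v_m$.
Since $f(S\cup U)=1$,
\[
-\ln f(S)=\sum_{i=1}^m\ln G_{v_i}\big(S\cup\{v_1,\dots,v_{i-1}\}\big),
\]
and this belongs to $\K(S_0)$ by the shift rule.
Sets $X$ that meet $S_0$ contribute nothing and can be dropped.
The weight of $X=\emptyset$ is zero because $f(V)=1$.
This proves~\eqref{eq:cover}.

The last inequality is trivial if $f(S\cap S')=0$.
Otherwise apply~\eqref{eq:cover} with $S_0=S\cap S'$, and use $\chi_X(S)+\chi_X(S')\le\chi_X(S\cup S')+\chi_X(S\cap S')$.
\qedsymbol
\end{proof}

To use Theorem~\ref{thm:cover} we need a starting set with positive probability, and a way to estimate probabilities that are very small.
We obtain both by smoothing.
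For $h\in(0,1)$, let $Y$ contain each target independently with probability $h$, and define
\[
f_h(S)=E[f(S\cup Y)],\qquad F(S)=-\ln f_h(S).
\]
Equivalently, add a new outside node $s_0$ that is always a seed, and put it into each $T_v$ independently with probability $h$.
We call this the {\em smoothed instance}.

\begin{lemma}\label{lem:smooth}
The function $F$ is finite and nonincreasing, and $F(U)=0$.
For all $S,A\subseteq V$ and $u\in V$,
\begin{align}
f(S)\le f_h(S)&\le f(S)+mh,\label{eq:close}\\
F(S)-F(S+u)&\le\Delta\ln(1/h),\label{eq:gain}\\
F(S)-F(S\cup A)&\le\sum_{a\in A}\big(F(S)-F(S+a)\big).\label{eq:sub}
\end{align}
\end{lemma}

\begin{proof}
Inequality~\eqref{eq:close} follows from monotonicity and $\Pr(Y\ne\emptyset)\le mh$.
For $B\subseteq U$, restricting to the event $B\subseteq Y$ gives
\begin{equation}\label{eq:ghost}
f_h(S)\ge h^{|B|}f_h(S\cup B).
\end{equation}
With $B=U$ this shows that $F$ is finite.
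With $B=\{u\}$ it gives~\eqref{eq:gain} for a target $u$.
For an outside node $u$ we take $B=N(u)$ and use $f_h(S+u)\le f_h(S\cup N(u))$.
Finally, apply Theorem~\ref{thm:cover} to the smoothed instance with $S_0=\{s_0\}$.
Then~\eqref{eq:sub} holds because a set $X$ hit by $A$ is hit by some $a\in A$.
\qedsymbol
\end{proof}

\begin{lemma}\label{lem:est}
Given $S$ and $\xi,\delta\in(0,1)$, we can compute $\hat F$ with $\Pr(|\hat F-F(S)|\le\xi)\ge1-\delta$ in time polynomial in $n$, $1/h$, $1/\xi$ and $\log(1/\delta)$.
\end{lemma}

\begin{proof}
We work in the smoothed instance.
We first show how to sample the triggering sets conditioned on the success of a given seed set $A$.
Take as bad events the occurrences of the traps missed by $A+s_0$.
By Lemma~\ref{lem:trap}, Fact~\ref{fact:prs} applies with $q_\emptyset=f_h(A)$, and the occurring bad events can be found by computing strongly connected components.
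If $b$ is the only occurring bad event and $v\in C(b)$, then $A+v$ succeeds.
So~\eqref{eq:ghost} gives
\[
\sum_b q_b\le\sum_{v\in U}f_h(A+v)\le \frac mh\, f_h(A).
\]
Hence one sample takes at most $m/h$ redraws in expectation.

Let $A_i=S\cup\{v_1,\dots,v_i\}$ for $0\le i\le m$.
Then $f_h(S)=\prod_{i=1}^m f_h(A_{i-1})/f_h(A_i)$.
The $i$-th ratio is the probability that $A_{i-1}$ succeeds given that $A_i$ does, and it is at least $h$ by~\eqref{eq:ghost}.
By the Chernoff bound, $O(m^2h^{-1}\xi^{-2}\log(2m))$ samples for each ratio estimate all the ratios within a factor $e^{\pm\xi/m}$ with probability $7/8$.
We abort a run that exceeds eight times our bound on its expected length, and return the median of $O(\log(2/\delta))$ runs.
\qedsymbol
\end{proof}

\section{Approximation Algorithm}\label{sec:algo}

Algorithm~\ref{alg:main} is the greedy algorithm for submodular cover~\cite{wolsey}, applied to $F$.
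The random set $Y$ is used only to evaluate $F$ and is never added to the solution.
The algorithm stops slightly beyond the threshold, and this margin pays for both the smoothing and the estimation error.

\begin{algorithm}[thb]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{$\MinSeed$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $V$, $U$, samplers for the sets $T_v$, and $P$
\ENSURE a seed set $S$ with $f(S)\ge P$
\STATE $\xi=\min\{\lambda,1\}/(10m)$; $h=$ the largest power of $1/2$ that is at most $P\xi/m$
\STATE $S_0=\emptyset$
\FOR{$i=1$ to $n$}
  \STATE for each $u\notin S_{i-1}$, compute $\hat F(S_{i-1}+u)$ by Lemma~\ref{lem:est} with error $\xi$ and $\delta=n^{-3}$
  \STATE $S_i=$ the set $S_{i-1}+u$ with the smallest estimate
  \IF{$\hat F(S_i)\le\lambda-2\xi$}
    \RETURN $S_i$
  \ENDIF
\ENDFOR
\end{algorithmic}
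\end{algorithm}

\begin{theorem}\label{thm:approx}
$\MinSeed$ runs in time polynomial in $n$, $1/P$ and $1/(1-P)$.
With probability at least $1-1/n$, it returns a set $S$ with $f(S)\ge P$ and
\begin{equation}\label{eq:ratio}
|S|\le\Big(\ln(\Delta m)+\ln\frac{\ln(1/h)}{\lambda}+4\Big)|S^*| .
\end{equation}
\end{theorem}

We comment on the bound before proving it.
First, $\ln(1/h)\le\lambda+\ln(20m^2/\min\{\lambda,1\})$.
So whenever $P$ is bounded away from $1$, the ratio is $\ln(\Delta m)+\ln\ln(3m)+O(1)$.
It remains $O(\log m)$ as long as $1-P\ge m^{-O(1)}$, and it does not depend on the edge probabilities.
Second, for fixed $P$ the ratio is at most $(2+o(1))\ln m$, which matches Theorem~\ref{thm:hard}(a).
For $U=V$ it is $(1+o(1))\ln n$, which matches Theorem~\ref{thm:hard}(b) up to a constant factor.

Third, the change of objective is necessary.
The greedy algorithm of~\cite{zhang}, which ranks nodes by expected coverage, has ratio $\Omega(\sqrt n)$ for full coverage, even on forests with $U=V$.
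To see this, let a node $s$ activate each of $a\ge2$ hubs with probability $1-\gamma$, where $\gamma=(1-P)/a$.
Let each hub surely activate $\lceil1/\gamma\rceil$ leaves of its own, and add one isolated node $x$.
Then $n=\Theta(a^2)$, and $\{s,x\}$ is feasible.
After $s$ is chosen, each hub has expected gain more than $1$, while $x$ has gain $1$.
So that algorithm takes all the hubs before it takes $x$.

\begin{proof}
The running time follows from Lemma~\ref{lem:est} and $\lambda\ge1-P$.
There are at most $n^2$ estimates, so with probability at least $1-1/n$ all of them have error at most $\xi$.
We assume this from now on.
The algorithm returns at the latest when $S_i=V$, since $F(V)=0$.

The returned set has $F(S)\le\lambda-\xi$.
By~\eqref{eq:close},
\[
f(S)\ge Pe^{\xi}-mh\ge P+P\xi-mh\ge P .
\]

Let $k=|S^*|\ge1$ and $D_i=F(S_i)-\lambda$.
We have $F(S^*)\le\lambda$ by~\eqref{eq:close}, and so $D_0\le k\Delta\ln(1/h)$ by~\eqref{eq:gain}.
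Also $D_0>0$, because $f_h(\emptyset)\le mh<P$.
In every step, the chosen node decreases $F$ by at least the best possible decrease minus $2\xi$.
Applying~\eqref{eq:sub} with $A=S^*$ shows that the best decrease from $S_i$ is at least $D_i/k$.
Therefore $D_{i+1}\le(1-1/k)D_i+2\xi$, and
\[
D_i\le e^{-i/k}\,k\Delta\ln(1/h)+2k\xi .
\]
Let $t=\lceil k\ln(\Delta m\ln(1/h)/\lambda)\rceil$, which is positive since $h<P$.
If the algorithm has not returned by step $t$, then
\[
D_t\le \frac{k\lambda}{m}+2k\xi\le\frac{1.2\,k\lambda}{m}.
\]

The remaining gap is closed at a linear rate.
If the algorithm does not return $S_i$, then $F(S_i)>\lambda-3\xi$.
Applying~\eqref{eq:sub} with $A=U$ shows that the next step decreases $F$ by at least
\[
\frac{\lambda-3\xi}{m}-2\xi\ge\frac\lambda m-5\xi\ge\frac{\lambda}{2m}.
\]
After $3k$ such steps we would have $F\le\lambda-0.3\lambda/m\le\lambda-3\xi$, which forces the algorithm to return.
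Hence $|S|\le t+3k$, and~\eqref{eq:ratio} follows.
\qedsymbol
\end{proof}

\section{Results on General Target Sets}\label{sec:ic}

In this section we consider the IC model on an arbitrary directed graph $G=(V,E)$ with an arbitrary target set $U$.
Outside nodes can now be activated and pass influence on.
Each edge $(u,v)$ is {\em live} independently with probability $p_{u,v}$, and a node is active if a live path leads to it from a seed~\cite{kkt}.
As before, $f(S)$ is the probability that all targets are active.

A {\em relay path} is a simple directed path whose internal nodes are outside nodes.
A {\em fork} consists of an edge $(s,z)$ with $z\notin U$, and two relay paths from $z$ to distinct targets that share only $z$ and avoid $s$.

\begin{theorem}\label{thm:fork}
The following are equivalent for $G$ and $U$.
\begin{enumerate}
\item[(i)] There is no fork.
\item[(ii)] For all edge probabilities in $[0,1]$, $f$ is the full coverage probability of a triggering model on $(V,U)$, in the sense of Section~\ref{sec:model}.
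\item[(iii)] For all edge probabilities in $[0,1]$ and all $S,S'\subseteq V$, we have $f(S)f(S')\ge f(S\cup S')f(S\cap S')$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii).
For a target $x$, let $T_x$ be the set of nodes $u\ne x$ that have a live relay path to $x$.
Every simple live path from a seed to a target splits into relay paths at the targets it visits.
So the sets $T_x$ activate the same targets as the live edges do, and it remains to show that they are independent.
It suffices that no edge lies on relay paths to two distinct targets.

Suppose that $(s',z')$ lies on a relay path $Q$ to $x$ and on a relay path $Q'$ to $y\ne x$.
Then $z'$ is an outside node, since otherwise both paths would end there.
Shorten both paths so that they start with this edge.
Let $z$ be the last node of $Q$ that lies on $Q'$.
It is $z'$ or a later node.
It is not $x$, because after $s'$ the only target on $Q'$ is $y$.
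Hence $z$ is an outside node, and the parts of $Q$ and $Q'$ from $z$ onward share only $z$.
Let $s$ be the predecessor of $z$ on $Q'$.
It lies on neither part, by the simplicity of $Q'$ and the choice of $z$.
This is a fork.

(ii)$\Rightarrow$(iii) is Theorem~\ref{thm:cover}.

(iii)$\Rightarrow$(i).
Suppose that there is a fork whose paths end in $x$ and $y$.
Give $(s,z)$ probability $1/2$, the edges of the two paths probability $1$, and all other edges probability $0$.
For $S=(U\setminus\{x,y\})\cup\{s\}$ we get $f(S)=f(S+x)=f(S+y)=1/2$ and $f(S+x+y)=1$.
This violates (iii).
\qedsymbol
\end{proof}

The sets $T_x$ in this proof are easy to sample, so Theorem~\ref{thm:approx} applies to all fork-free instances.
In the IC model we can also handle exponentially small $P$.

\begin{corollary}\label{cor:ic}
On fork-free IC instances, and in particular on every directed graph with $U=V$, the guarantee~\eqref{eq:ratio} is achieved in time polynomial in the input length and $1/(1-P)$.
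\end{corollary}

\begin{proof}
The factor $1/P$ in the running time comes only from Lemma~\ref{lem:est}, which we replace by Fact~\ref{fact:fpras}.
Give each target $x$ private copies of all outside nodes, with independent copies of the edges that enter outside nodes or $x$.
Targets are not copied.
The sets $T_x$ keep their joint distribution, since they were already independent.
Add a root with a sure edge to every seeded target and to every copy of a seeded outside node, and with an edge of probability $h$ to every other target.
Finally, add sure edges from each target $x$ to its private copies.
The only target that these copies have edges to is $x$, so the last edges do not change which targets are reached.
The root therefore reaches all nodes with probability $f_h(S)$.
The number $h$ has polynomially many bits.
\qedsymbol
\end{proof}

We now show that neither the absence of forks nor the requirement $\eta=m$ can be dropped.

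\begin{theorem}\label{thm:dks}
Fix a rational $P\in(0,1)$.
There is a constant $c'$ such that, under ETH, no polynomial-time algorithm approximates SM-PCG in the IC model within $n^{1/(\log\log n)^{c'}}$.
This holds on acyclic graphs of depth two in each of the following cases:
\begin{enumerate}
\item[(a)] $\eta=m$, and forks are allowed;
\item[(b)] $\eta=m-1$, and outside nodes have no incoming edges.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $H$ be a graph with $N$ vertices and $M$ edges, and let $k\ge2$ and $\ell=\binom k2$.
We may assume $M\ge\ell$, since otherwise $H$ has no $k$-clique.
Put $L=\lfloor(N+2)/P^2\rfloor+1$ and $J=2LM$.

Create an outside node $s$, an outside node for each vertex of $H$, and $J$ {\em gadgets}.
A gadget has nodes $z,x,y$, sure edges $(z,x)$ and $(z,y)$, and an edge $(s,z)$ of probability $1-\gamma$.
It is {\em broken} if $(s,z)$ is not live.
Assign $L$ gadgets to each edge $\{u,v\}$ of $H$, and give each of them sure edges $(u,x)$ and $(v,y)$.
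The other $J/2$ gadgets are unassigned.
The nodes $x$ and $y$ of all gadgets are targets.
The nodes $z$ are outside nodes in case (a) and targets in case (b).

Suppose that we seed $s$ and a set of vertices that induces $q$ edges, and call the $Lq$ gadgets of these edges {\em protected}.
In case (a) we succeed exactly when all broken gadgets are protected.
In case (b) we need in addition that at most one gadget is broken.
Let $\pi(q)$ be the success probability.
It equals $(1-\gamma)^{J-Lq}$ in case (a), and $(1-\gamma)^J+Lq\gamma(1-\gamma)^{J-1}$ in case (b).
In both cases,
\begin{equation}\label{eq:pi}
(1-\gamma)^J\le\pi(q)\le(1-\gamma)^{J/2},\qquad \pi(q+1)-\pi(q)\ge L\gamma(1-\gamma)^J .
\end{equation}
The upper bound holds because no unassigned gadget may be broken.
The last bound counts the outcomes in which exactly one gadget is broken and it belongs to the additional edge.

We now choose $\gamma$.
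As a function of $\gamma$, the value $\pi(\ell)$ is $J$-Lipschitz, because it is the probability of an event determined by $J$ coins of bias $\gamma$.
Let $\zeta=(1-P)/(2J^2)$.
Go through the multiples of $\zeta$, starting from $0$, and let $\gamma$ be the last one before $\pi(\ell)$ first drops below $P$.
Then $P\le\pi(\ell)\le P+J\zeta$.
The first bound in~\eqref{eq:pi} gives $1-J(\gamma+\zeta)<P$, so $\gamma\ge J\zeta$.
Together with the second bound in~\eqref{eq:pi}, we obtain
\[
P\le\pi(\ell)\le P+\gamma\qquad\text{and}\qquad(1-\gamma)^J\ge P^2 .
\]

If $H$ has a $k$-clique, then the clique together with $s$ is feasible.
Conversely, let $|S|\le N+1$, and suppose that the vertices in $S$ induce fewer than $\ell$ edges.
Adding $s$ can only help.
Once $s$ is seeded, a seed inside a gadget matters only if that gadget is broken.
So the success probability of $S$ is at most
\[
\pi(\ell-1)+(N+1)\gamma\le P+\gamma-LP^2\gamma+(N+1)\gamma<P .
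\]
Thus every feasible $S$ yields a vertex set $A$ with $|A|\le|S|$ that induces at least $\ell$ edges.
If $|S|>N+1$, we simply take all vertices.

Apply this to the output of an $\alpha$-approximation algorithm.
If $H$ has a $k$-clique, then $|A|\le\alpha(k+1)\le2\alpha k$.
On the other hand, whenever $|A|\le2\alpha k$, a random $k$-subset of $A$ induces at least
\[
\ell\cdot\binom k2\Big/\binom{|A|}2\ge\frac{\ell}{8\alpha^2}
\]
edges in expectation.
Since $N\le n=O(N^3)$, the choice $c'=c+1$ makes $8\alpha^2<N^{1/(\log\log N)^c}$ for large $N$.
Testing whether $|A|\le2\alpha k$ then distinguishes the two cases of Fact~\ref{fact:dks}.
\qedsymbol
\end{proof}

The same reduction excludes randomized algorithms under the randomized form of ETH.
On the graphs of case (b), the threshold $\eta=m$ has a logarithmic approximation by Theorem~\ref{thm:approx}, while $\eta=m-1$ has no polylogarithmic one.

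\section{Future Work}\label{sec:future}

The lower bounds of Theorem~\ref{thm:hard} use triggering distributions that are not of IC type.
For fork-free IC instances, a factor of two therefore remains between our ratio and the $\ln m$ bound of~\cite{zhang}.
For the IC model with $U=V$ we know no logarithmic lower bound, and a constant ratio may be possible.
A second direction is the general threshold model with submodular activation functions~\cite{mr}.
It has no triggering representation in general, so our proof does not apply, and we do not know whether $\ln f$ remains submodular there.
A third is to sample the sets $X$ of Theorem~\ref{thm:cover} directly, as is done with reverse reachable sets for expected coverage.
This could reduce our polynomial running time, which we have neither optimized nor tested experimentally.

\begin{thebibliography}{99}

\bibitem{bbf}
M.~B\'ar\'asz, J.~Becker, and A.~Frank.
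An algorithm for source location in directed graphs.
{\em Operations Research Letters}, 33(3), 2005.

\bibitem{bsw}
I.~Benjamini, O.~Schramm, and D.~B. Wilson.
Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read.
In {\em STOC}, 2005.

\bibitem{adk}
W.~Chen.
The local-to-global AD-$k$ conjecture is resolved.
arXiv:2609.16663, 2026.

\bibitem{cl}
X.~Chen and K.~Liu.
An FPRAS for counting common bases of two matroids.
arXiv:2610.06724, 2026.

\bibitem{ds}
I.~Dinur and D.~Steurer.
Analytical approach to parallel repetition.
In {\em STOC}, 2014.

\bibitem{feng}
C.~Feng, X.~Chen, Q.~Guo, F.~Zhang, and S.~Wang.
Efficient approximation algorithms for minimum cost seed selection with probabilistic coverage guarantee.
{\em Proceedings of the ACM on Management of Data}, 2024. doi:10.1145/3677133.

\bibitem{gp}
I.~Gorodezky and I.~Pak.
Generalized loop-erased random walks and approximate reachability.
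{\em Random Structures \& Algorithms}, 44(2), 2014.

\bibitem{goyal}
A.~Goyal, F.~Bonchi, L.~V.~S. Lakshmanan, and S.~Venkatasubramanian.
On minimizing budget and time in influence propagation over social networks.
{\em Social Network Analysis and Mining}, 3(2), 2013.

\bibitem{gj}
H.~Guo and M.~Jerrum.
A polynomial-time approximation algorithm for all-terminal network reliability.
{\em SIAM Journal on Computing}, 48(3), 2019.

\bibitem{gjl}
H.~Guo, M.~Jerrum, and J.~Liu.
Uniform sampling through the Lov\'asz local lemma.
{\em Journal of the ACM}, 66(3), 2019. Theorem numbers refer to arXiv:1611.01647.

\bibitem{hv}
N.~J.~A. Harvey and J.~Vondr\'ak.
An algorithmic proof of the Lov\'asz local lemma via resampling oracles.
{\em SIAM Journal on Computing}, 49(2), 2020.

\bibitem{kkt}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos.
Maximizing the spread of influence through a social network.
In {\em KDD}, 2003.

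\bibitem{kn}
G.~Kortsarz and Z.~Nutov.
Approximating source location and star survivable network problems.
arXiv:1210.4728, 2012.

\bibitem{lejan}
Y.~Le~Jan.
{\em Markov Paths, Loops and Fields}.
Springer, 2011.

\bibitem{man}
P.~Manurangsi.
Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph.
In {\em STOC}, 2017.

\bibitem{mr}
E.~Mossel and S.~Roch.
Submodularity of influence in social networks: from local to global.
{\em SIAM Journal on Computing}, 39(6), 2010.

\bibitem{ss}
A.~D. Scott and A.~D. Sokal.
The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma.
{\em Journal of Statistical Physics}, 118, 2005.

\bibitem{shearer}
J.~B. Shearer.
On a problem of Spencer.
{\em Combinatorica}, 5(3), 1985.

\bibitem{wolsey}
L.~A. Wolsey.
An analysis of the greedy algorithm for the submodular set covering problem.
{\em Combinatorica}, 2(4), 1982.

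\bibitem{wk}
H.-H. Wu and S.~K\"u\c{c}\"ukyavuz.
Chance-constrained combinatorial optimization with a probability oracle and its application to probabilistic partial set covering.
arXiv:1708.02505, 2017.

\bibitem{zhang}
P.~Zhang, W.~Chen, X.~Sun, Y.~Wang, and J.~Zhang.
Minimizing seed set selection with probabilistic coverage guarantee in a social network.
In {\em KDD}, 2014. Full version: arXiv:1402.5516.

\end{thebibliography}

\end{document}
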